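# Lipschitz least squares regression in the plane: an equivalent kernel and the optimal rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimate which minimizes the empirical $L_2$ risk over the functions of two variables with Lipschitz constant at most $M_n$, where $M_n$ lies between a constant and $n^{1/2-\eta}$. We assume that the design density on the unit square and the noise level are positive and Hoelder continuous, that the standardized errors are independent of the design and have all moments, and that the regression function is Hoelder continuous with exponent $p\le1$.

If $M_n$ is large compared with the slope of the smoothed regression function, this nonlinear estimate is asymptotically equal in $L_2$ to a Nadaraya–Watson estimate. The kernel is the Bessel function $K_0$ and the bandwidth is explicit. It follows that the optimal rate $n^{-p/(p+1)}$ is attained, with no logarithmic factor, if and only if $M_n$ is of order $\sqrt{\log n}\;n^{(1-p)/(2p+2)}$. Sample splitting attains this rate for unknown $p$.

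**Key words:** Nonparametric regression, least squares, Lipschitz functions, equivalent kernel, rate of convergence, homogenization.

**AMS Classification:** 62G08, 62G20, 60D05, 35B27.

# 1 Introduction

This paper deals with least squares estimation of a regression function over a class of Lipschitz continuous functions. Beliakov and Kohler (2005) proposed this estimate because the procedure which is analyzed is also the one which can be computed, namely by quadratic programming. For Hoelder continuous regression functions they obtained the optimal rate of Stone (1982) in dimension one. In dimension two their bound exceeds this rate by the factor $(\log n)^{3/2}$.

Dimension two is the borderline case. Here the entropy integral of the class begins to diverge, and beyond that point least squares can be suboptimal (Birgé and Massart (1993)). Recent work concerns a fixed Lipschitz bound. According to [18], the estimate then attains the minimax $L_2$ rate only in dimension one. By [19], it attains the minimax supremum norm rate in dimensions one and two if the true Lipschitz constant is strictly below the bound. Local rates in dimension one are given in Schmidt-Hieber and Zamolodtchikov (2022). These results leave open whether another choice of the bound removes the logarithm in the plane. They also do not describe the estimate beyond the order of its error.

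We answer both questions for regular designs, by showing that the planar estimate is asymptotically a kernel estimate. The reason is that the estimate uses almost all of its permitted slope to fit the errors on about $\log n$ small scales. Slope spent on larger scales is lost for this purpose, and the loss acts as a quadratic penalty on the gradient. Equivalent kernels are classical for linear methods such as smoothing splines (Silverman (1984)), and explicit gradient penalties are analyzed in Green, Balakrishnan and Tibshirani (2021). In our case there is only a hard constraint, and the penalty is produced by the noise.

The proof is related to random matching in the plane (Ajtai, Komlós and Tusnády (1984)). We represent the errors by a gradient field, as in Caracciolo et al. (2014) and Ambrosio, Stra and Trevisan (2019). The leading term of the matching cost for the Euclidean distance was found by Armegioiu et al. (2026), see also Huang et al. (2026). Our Lemma 4 is a quantitative version of such a limit with a prescribed mean slope. It describes the sum over all scales, whereas the regression estimate is determined by a bounded number of them. The main step, Lemma 5, reduces the error until it is small compared with the contribution of a single scale.

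Several general ideas are borrowed. The pair of sub- and superadditive cell problems follows Armstrong and Smart (2016). Cutting off by convex combinations is standard in $\Gamma$-convergence (Dal Maso (1993)). Our iteration is an improvement of flatness in the spirit of Savin (2007). For homogenization in a related model see Otto and Palmieri (2026).

Section 2 contains the main theorem, and Section 3 treats the choice of the Lipschitz constant. All proofs are in Section 4.

# 2 Definition and asymptotic analysis of the estimate

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed. We make the following assumptions.

**(A1)** $X$ has a density $q$ on $[0,1]^2$, and $Y=m(X)+\sigma(X)\varepsilon$. The functions $q$ and $\sigma$ are positive and Hoelder continuous with some exponent.

**(A2)** $\varepsilon$ is independent of $X$, $\mathbf E\varepsilon=0$, $\mathbf E\varepsilon^2=1$, and all moments of $\varepsilon$ are finite.

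**(A3)** $|m(x)-m(z)|\le L|x-z|^p$, where $0<p\le1$ and $|\cdot|$ is the Euclidean norm.

The estimate $m_n$ is any measurably chosen minimizer of
$$\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2$$
over all $f:[0,1]^2\to\mathbb R$ with Lipschitz constant at most $M_n$ and $\|f\|_\infty\le\beta_n$. The value $\beta_n=\infty$ is allowed. We assume

**(A4)** $\eta\le M_n\le n^{1/2-\eta}$ for some $\eta>0$, and $\beta_n\ge\|m\|_\infty+1/\log n$.

The bandwidth of the equivalent kernel contains one numerical constant.

**Definition 1** *Let $\psi$ be the radial concave function on the closed unit disc which is continuous, vanishes on the boundary, and in the interior is smooth and satisfies $\psi^2\det\nabla^2\psi=1$.*

Existence and uniqueness are shown in Section 4.3. Set
$$h_n^2=\frac1{\psi(0)M_n}\sqrt{\frac{\log(n/M_n^2)}{8\pi n}},\qquad h_n(x)^2=h_n^2\,\frac{\sigma(x)}{\sqrt{q(x)}}.$$
Let $K_0$ be the modified Bessel function of the second kind. Define the kernel estimate
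$$\tilde m_n(x)=\frac{\sum_iW_x(X_i-x)Y_i}{\sum_iW_x(X_i-x)},\qquad W_x(z)=\frac{K_0(|z|/h_n(x))}{2\pi h_n(x)^2}.$$
Its asymptotic bias and integrated variance are
$$r_n(x)=\int_{[0,1]^2}W_x(y-x)(m(y)-m(x))\,dy,\qquad V_n=\frac{\psi(0)M_n\int\sigma\sqrt q\,dx}{\sqrt{2\pi n\log(n/M_n^2)}}.$$
Finally, put $\tau_n=Lh_n^{p-1}/M_n$. This number compares the slope of $m$ on the scale $h_n$ with $M_n$.

**Theorem 1** *Assume (A1)–(A4). There are positive constants $c,C,\tau_0,n_0$, depending only on $q,\sigma,p,\eta$ and the law of $\varepsilon$, such that $n\ge n_0$ and $\tau_n\le\tau_0$ imply*
$$\mathbf E\int|m_n-\tilde m_n|^2\,d\mathbf P_X\le C(\log n)^{-c}\left(V_n+L^2h_n^{2p}\right)+C\tau_n^2L^2h_n^{2p}.$$

Thus for $\tau_n\to0$ the distance between the two estimates is of smaller order than the usual error bound $V_n+L^2h_n^{2p}$ of the kernel estimate.

**Corollary 1** *Assume (A1)–(A4) and $L^2h_n^{2p}=O(V_n)$. Then*
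$$\mathbf E\int|m_n-m|^2\,d\mathbf P_X=V_n+\int r_n^2\,d\mathbf P_X+o(V_n).$$
*If $L^2h_n^{2p}=o(V_n)$, then with the standard normal distribution function $\Phi$,*
$$\int_{[0,1]^2}\sup_z\left|\mathbf P\left\{\frac{\sqrt{4\pi nq(x)}\,h_n(x)}{\sigma(x)}(m_n(x)-m(x))\le z\right\}-\Phi(z)\right|dx\to0.$$

**Remark 1.** For uniform design, constant $m$ and $\sigma$, and $M_n=M$, the expected $L_2$ error is asymptotic to $\psi(0)\sigma M/\sqrt{2\pi n\log n}$.

**Remark 2.** The upper bound of Beliakov and Kohler (2005) holds for every bounded design, while we need (A1). We prove the equivalence in $L_2$, and not at each fixed point. The exponent $c$ which our proof gives is small.

# 3 Choice of the Lipschitz constant

Fix $p$ and $L>0$. Let $\mathcal H(p,L)$ be the set of functions which satisfy (A3) and are bounded by $L$. For normal errors the minimax rate over this class is $n^{-p/(p+1)}$ (Stone (1982)).

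## 3.1 Deterministic choice

**Theorem 2** *Assume (A1), (A2), $\eta\le M_n\le n^{1/2-\eta}$ and $\beta_n\ge L+1$. Put*
$$R_n=\sup_{m\in\mathcal H(p,L)}\mathbf E\int|m_n-m|^2\,d\mathbf P_X.$$

*(a) $R_n=O(n^{-p/(p+1)})$ holds if and only if $M_n\asymp\sqrt{\log n}\;n^{(1-p)/(2p+2)}$.*

*(b) For the value $M_n=L^{2/(p+1)}n^{(1-p)/(2p+2)}$ of Beliakov and Kohler (2005), we have $R_n\asymp(\log n)^{p/2}n^{-p/(p+1)}$.*

The loss in (b) for $p=1$ is the fixed bound phenomenon studied in [18]. By (a), it disappears when the true Lipschitz constant is multiplied by $\sqrt{\log n}$.

## 3.2 Sample splitting

From the first $\lceil n/2\rceil$ observations compute the estimates with $\beta_n=\log n$ and $M\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. Let $\hat m_n$ be the one with the smallest empirical $L_2$ risk on the remaining observations.

**Theorem 3** *Assume (A1) and (A2). For every $0<p\le1$ and $L>0$,*
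$$\sup_{m\in\mathcal H(p,L)}\mathbf E\int|\hat m_n-m|^2\,d\mathbf P_X=O\left(n^{-p/(p+1)}\right).$$

# 4 Proofs

## 4.1 The field of the errors

Let $t$ be a large parameter, which will be of order $\log n$. Put
$$v=\frac{\log2}{4\pi},\qquad B=\frac{\sqrt{2vt}}{\psi(0)},\qquad b=2\lceil(\log t)^2\rceil.$$
A quantity is *negligible* if it is $O(t^{-r})$ for every $r$. For random variables this refers to the $L_1$ norm. We write "negl" for such a term; an example is $2^{-b}$. The notations $x\lesssim y$ and $x=\tilde O(y)$ mean $|x|\le b^Cy$. Constants $c,C>0$ may change from line to line. The mean of $F$ over $Q$ is $\langle F\rangle_Q$, and maximizers are chosen measurably.

Until Section 4.5, the $X_i$ are the points of a Poisson process of intensity one in $\mathbb R^2$. They carry independent marks $\varepsilon_i$ distributed as $\varepsilon$. The kernel $k_0(z)=-z/(2\pi|z|^2)$ satisfies
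$$-\operatorname{div}k_0=\delta_0,\qquad\int_{R<|z|<2^TR}k_0k_0^{\top}\,dz=vT\,\mathrm{Id}.$$
Put $G_TF(J)=\mathbf EF(J+Z)$ with $Z\sim N(0,vT\,\mathrm{Id})$. Then $G_T$ maps $|J|^2/2$ to $|J|^2/2+vT$.

**Lemma 1** *Let $R\ge2^{\sqrt t}$ and $F(x)=\sum_i\varepsilon_ik(x,X_i)$. For the points $x$ under consideration, suppose that $k(x,y)=0$ when $|x-y|>2^{Ct}$, and that*
$$|\partial_x^\alpha k(x,y)|\le t^C(R+|x-y|)^{-1-|\alpha|}\qquad(|\alpha|\le3).$$

*(a) The oscillation of $F$ on a square of side $C2^{-b}R$ is negligible.*

*(b) $F(x)$ can be coupled with a centered normal vector of the same covariance, at expected distance at most $2^{-c\sqrt t}$. Only the bound for $\alpha=0$ is needed for this.*

*(c) Suppose $\mathbf E|F|^2\le V$ on a square of side $2^TR$, where $b\le T\le2t^{1/4}$. Then $|F|\le C\sqrt{VT}+1$ on the whole square, outside an event of negligible probability.*

**Proof.** We have $\mathbf E|\partial^\alpha F|^2=\int|\partial_x^\alpha k|^2dy\le t^CR^{-2|\alpha|}$. Sobolev's inequality gives (a).

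For (b), split the process into many independent thinnings and use Lindeberg's replacement. For smooth $\varphi$ this changes $\mathbf E\varphi(F(x))$ by at most $C\|\nabla^3\varphi\|_\infty\int|k|^3\le t^C\|\nabla^3\varphi\|_\infty/R$. Smoothing a Lipschitz test function and applying Kantorovich duality gives a coupling at distance $t^CR^{-1/3}$.

In (c), the inequalities of Sobolev and Markov give $\sup|\nabla F|\le2^{2T}/R$ outside an event of negligible probability. Now apply (b) and the normal tail bound on a grid of $C2^{6T}$ points. $\square$

A square $Q$ with center $x_Q$ has *level* $s$ if its side is $2^s$. Levels are real numbers, at least $t^{3/4}$ and at most $t$ unless stated otherwise. All subdivisions are dyadic. Let $Q^*$ be the disc of radius $2^{s+b}$ around $x_Q$, and put
$$j^Q(x)=\sum_{X_i\in Q^*}\varepsilon_ik_0(x-X_i).$$
This is a gradient field.

Splitting $k_0$ at $|z|=1$ gives $\mathbf E|j^Q(x)|^{3/2}\le Cs^{3/4}$ on $Q$. Together with Rosenthal's inequality, the same splitting bounds every moment of $\langle|j^Q|^{3/2}\rangle_Q$ by a power of $t$. The fields in Lemma 1 also have such moment bounds. Hence events of negligible probability, and negligible fractions of squares, contribute negligibly to all expectations below. We use this without further comment.

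## 4.2 Three cell problems

Let $\rho_s$ be a smooth radial probability density, rescaled to have support of radius $2^{s-2b}$. For a square $Q$ of level $s$ and vector fields $j$ and $\Theta$ with $|\Theta|\le B$, define
$$\begin{aligned}
N_Q(j)&=\max\{\langle j\cdot\nabla u\rangle_Q:\ |\nabla u|\le B\},\\
D_Q(\Theta)&=\max\Big\{|Q|^{-1}\textstyle\sum_{X_i\in Q}\varepsilon_i\varphi(X_i):\ \varphi=0\text{ on }\partial Q,\ |\Theta+\nabla\varphi|\le B\Big\},\\
A_Q(j)&=D_Q(\bar j)+\langle j\cdot\bar j\rangle_Q .
\end{aligned}$$
Here $\bar j$ is the pointwise projection of $j*\rho_s$ onto the disc of radius $B/2$.

Suppose that $j$ is a gradient, that $-\operatorname{div}j=\sum\varepsilon_i\delta_{X_i}$ in $Q$, and that $\bar j=j*\rho_s$. Then the objective of $D_Q$ equals $\langle j\cdot\nabla\varphi\rangle_Q$. So $A_Q(j)$ is the maximum of $\langle j\cdot\nabla u\rangle_Q$ over the $B$-Lipschitz functions which agree on $\partial Q$ with a potential of $j*\rho_s$.

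We have $|N_Q(j)-N_Q(j')|\le B\langle|j-j'|\rangle_Q$. For $|\Theta|,|\Theta'|\le B-1$ we also have
$$|D_Q(\Theta)-D_Q(\Theta')|\le2B\langle|j^Q|\rangle_Q\,\|\Theta-\Theta'\|_\infty .$$
Indeed, if $\varphi$ is admissible for $\Theta$, then $(1-\|\Theta-\Theta'\|_\infty)_+\varphi$ is admissible for $\Theta'$. Thus uniformly negligible changes of the arguments change all three quantities negligibly.

For constant vectors $J,\theta$ put
$$N_s(J)=\mathbf EN_Q(J+j^Q),\qquad A_s(J)=\mathbf EA_Q(J+j^Q),\qquad D_s(\theta)=\mathbf ED_Q(\theta),$$
with $D_s(\theta)=0$ for $|\theta|>B$. Reflection in $x_Q$ shows that these functions are even. They satisfy
$$0\le D_s\le D_{s+1}\le Ct,\qquad|N_s(J)|+|A_s(J)|\le CB(B+|J|).$$
Taking $u=J\cdot x+\varphi$ gives
$$N_s(J)\ge D_s(J)+|J|^2\qquad(|J|\le B).\tag{1}$$

**Lemma 2** *(a) For a square $P$ of level $k$, the variable $\sup_{|\theta|\le B-1}(D_{k-b}(\theta)-D_P(\theta))_+$ is negligible.*

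*(b) Let $j=J+j^\Omega$ for a square $\Omega$ and $|J|\le t$. Let a square $U\subset\Omega$ of level $s+S+2b$, with $S\ge0$, be tiled by squares $Q$ of level $s$. Put*
$$J_Q=J+\sum_{X_i\in\Omega^*,\ |X_i-x_Q|>2^{s+S+b}}\varepsilon_ik_0(x_Q-X_i).$$
*Then the averages over $Q\subset U$ of*
$$N_Q(j+\theta)-G_SN_s(J_Q+\theta),\qquad A_Q(j+\theta)-G_SA_s(J_Q+\theta),\qquad\langle j\rangle_Q-J_Q$$
*are negligible, uniformly in $|\theta|\le t$.*

**Proof.** It suffices to treat a fixed $\theta$. For every $r$, a grid of mesh $t^{-r}$ has polynomially many points, and the continuity bounds extend the result from the grid.

In (a), $D_P(\theta)$ is at least the average of $4^b$ independent variables with mean $D_{k-b}(\theta)$. Apply Chebyshev's inequality.

In (b), let $F_Q$ be one of $N_Q(j+\theta)$, $A_Q(j+\theta)$ and $\langle j\rangle_Q$. Let $Q^\circ$ be the disc of radius $R=2^{s+S+b}$ around $x_Q$. By Lemma 1, the points outside $Q^\circ$ contribute the constant $J_Q-J$ near $Q$, and the points of $Q^\circ\setminus Q^*$ contribute an independent $N(0,vS\,\mathrm{Id})$ vector, both up to negligible errors. So the subtracted term is, up to a negligible error, the conditional expectation of $F_Q$ given the points outside $Q^\circ$.

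Let $\xi_Q$ be $F_Q$ minus this conditional expectation. If $|x_Q-x_{Q'}|\ge2^{b/2}R$, deleting the points of $Q^\circ$ changes $j$ near $Q'$ negligibly, and hence changes $\xi_{Q'}$ negligibly. The modified variable is uncorrelated with $\xi_Q$. The remaining pairs $Q,Q'$ form a negligible fraction. Therefore the average of the $\xi_Q$ has negligible variance. $\square$

The next lemma compares different levels.

**Lemma 3** *Let $H$ be a symmetric positive definite matrix with $\|H\|,\|H^{-1}\|\le\kappa\le t^{1/10}$. Put $\Sigma=vH^{-1}/\sqrt{\det H}$, and let $T\ge0$ be an integer.*

*(a) $N_{s+T}\le G_TN_s+\mathrm{negl}$.*

*(b) For $T\ge4b$ and $|J|\le t$, with $Z\sim N(0,T\Sigma)$,*
$$N_{s+T}(J)\le\mathbf EN_s(J+HZ)+\tilde O(\kappa^CB).$$

*(c) For $4b\le T\le t^{1/4}$ there is $T'=T-O(b)$ such that, for $|\theta|\le B-t^{2/5}$ and $Z\sim N(0,T'\Sigma)$,*
$$D_{s+T}(\theta)\ge\mathbf ED_s(\theta+Z)+\frac{2vT}{\sqrt{\det H}}-\tilde O(\kappa).$$

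*(d) There is $T'=O(b)$ such that $D_{s+4b}(\theta)+|\theta|^2\ge G_{T'}A_s(\theta)-\tilde O(1)$ for $|\theta|\le B/4$.*

*(e) There is a centered vector $Z$, each of whose moments is $\tilde O(1)$, such that for $|J|\le B/4$,*
$$|J|^2+\mathbf ED_{s-4b}(J+Z)-\tilde O(1)\le A_s(J)\le N_s(J)+\mathrm{negl}.$$

**Proof.** Tile a square $\Omega$ of level $s+T$ by squares $Q$ of level $s$. Let $\chi$ be a smooth cut-off which vanishes near $\partial\Omega$ and equals one outside a boundary layer of relative width $2^{-b/2}$.

(a) $N_\Omega(j)$ is at most the average of the $N_Q(j)$. By Lemma 1, on $Q$ the field $j^\Omega-j^Q$ is negligibly close to a constant $N(0,vT\,\mathrm{Id})$ vector which is independent of $j^Q$.

(b) The kernel $k_H(z)=-z/(2\pi\sqrt{\det H}\,z^\top H^{-1}z)$ has the same flux through circles as $k_0$. The integral of $k_Hk_H^\top$ over a dyadic annulus is $H\Sigma H$. The difference $k_H-k_0$ is radial and homogeneous of degree $-1$, so it is the rotated gradient $\nabla^\perp$ of a smooth function of the angle.

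Cut this function off smoothly to $2^{s+2b}\le|z|\le2^{s+T-b}$, and call the result $\Gamma$. Put $g=\sum\varepsilon_i\Gamma(\cdot-X_i)$. Adding $\nabla^\perp(\chi g)$ to $j$ does not change $N_\Omega(j)$. Now argue as in (a). The constant vector on $Q$ has covariance $TH\Sigma H+O(\kappa^Cb)$, so it can be coupled with $HZ$ at distance $\tilde O(\kappa^C)$.

(c) Put $\Gamma(z)=\zeta(\log|H^{-1/2}z|)/(2\pi\sqrt{\det H})$. Here $\zeta$ is smooth and nonincreasing. It is constant below $\log2^{s+2b}$, zero above $\log2^{s+T-b}$, and of slope $-1$ in between, except within distance one of these two points. Then
$$\Gamma(0)=\frac{2vT-O(b)}{\sqrt{\det H}},\qquad\int\nabla\Gamma\nabla\Gamma^\top=T'\Sigma .$$
Put $g=\sum\varepsilon_i\Gamma(\cdot-X_i)$. By Lemma 1(c), $|\theta+\nabla(\chi g)|\le B-1$ on $\Omega$ outside an event of negligible probability. On that event use $\varphi=0$ in $D_\Omega(\theta)$. Otherwise use $\chi g$ plus the maximizers for $D_Q(\theta+\nabla g)$ in the squares on which $\chi=1$.

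The first part has expected value $\Gamma(0)\langle\chi\rangle_\Omega$. On $Q$, the field $\nabla g$ is independent of the points in $Q$ and is negligibly close to a constant distributed as $Z$. This proves (c).

(d) Take $T=4b$. Let $j$ be $\theta$ plus the field whose kernel is $k_0$, cut off radially and smoothly at distance $2^{s+2b}$. Then $j*\rho_s=\theta+\nabla g$, where $g$ has a nonnegative kernel of compact support. The construction in (c) gives $D_{s+4b}(\theta)\ge\mathbf ED_Q(\bar j)-\mathrm{negl}$. Moreover, $\mathbf E\langle j\cdot\bar j\rangle_Q=|\theta|^2+O(b)$, and $\mathbf EA_Q(j)=G_{T'}A_s(\theta)+\mathrm{negl}$ as in (a).

(e) Let $j=J+j^Q$. By Lemma 1(c), $\bar j=j*\rho_s$ on $Q$ outside an event of negligible probability. This gives the upper bound. For the lower bound, divide $Q$ into squares of level $s-3b$. On each of them $\bar j$ is constant up to a negligible error, so Lemma 2(a) applies. Take for $Z$ the value of $j^Q*\rho_s$ at the center of a randomly chosen one of these squares, and use $\mathbf E\langle j\cdot\bar j\rangle_Q=|J|^2+O(b)$. $\square$

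## 4.3 The leading term

We first construct $\psi$. For a radial function $y(|z|^2)$, the equation in Definition 1 becomes
$$-2y'(x)=\Big(\int_0^1y(\lambda x)^{-2}d\lambda\Big)^{1/2}.$$
Picard iteration gives a unique solution with $y(0)=1$, and it is analytic near zero. It continues as long as $y>0$. Since $y'\le-1/2$, it reaches zero at a finite point. The equation is invariant under $\psi\mapsto c\psi(\cdot/c)$, and exactly one $c$ moves the zero to radius one.

Write $\psi=\psi(r)$ and $\mu=-\psi'(r)$. Then
$$(\mu^2)'=2r/\psi^2,\qquad(\mu^3)'=3r(1/\psi)'.$$
The first identity shows that $\psi$ is concave. It also bounds the derivatives of $\psi$ up to order three, and the inverse Hessian, by $C\psi^{-C}$. The second gives $1/\psi\le C(1+\mu^3)$. In particular, $\mu\to\infty$ at the boundary.

Put
$$\phi(s,\theta)=B\sqrt{2vs}\,\psi(\theta/B),\qquad\Psi(s,J)=\max_{|\theta|\le B}\{J\cdot\theta+\phi(s,\theta)\}.$$
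At corresponding points $\theta$ and $J$, the matrix $H=-\nabla^2\phi$ satisfies
$$\nabla^2\Psi=H^{-1},\qquad\partial_s\phi=\partial_s\Psi=v/\sqrt{\det H}.\tag{2}$$

**Lemma 4** *There is $c_0>0$ such that, for $t/2\le s\le t$ and large $t$,*
$$D_s(\theta)\ge\phi(s,\theta)-t^{1-c_0}\quad(|\theta|\le B),\qquad N_s(J)\le\Psi(s,J)+t^{1-c_0}\quad(J\in\mathbb R^2).$$

**Proof.** Let $\delta=t^{-c}$ with a small $c$. Since $D_s\ge0$, we have $\phi-D_s\le C\sqrt\delta\,t$ if $s\le2\delta t$ or $\psi(\theta/B)\le\delta$.

Next, $N_s(J)\le B\,\mathbf E\langle|J+j^Q|\rangle_Q$ and $\Psi\ge B|J|$. Hence $N_s-\Psi\le C\sqrt\delta\,t$ if $s\le2\delta t$ or $|J|\ge B/\delta$. In the second case we use
$$|J+y|\le|J|+y\cdot J/|J|+C|y|^{3/2}|J|^{-1/2}.$$

In all other cases the bounds on $\psi$ give $\|H^{\pm1}\|\le\delta^{-C}$ and $B-|\theta|\ge\delta^CB$. Within distance $\delta^CB$ of the given point, the third spatial derivatives of $\phi$ and $\Psi$ are at most $\delta^{-C}t^{-1/2}$. Their second derivatives in $s$ are at most $\delta^{-C}/t$.

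Apply Lemma 3(c) and (b) with this $H$, and expand by Taylor's formula. By (2), the terms of order $T$ cancel. Therefore, in one step of $T$ levels, each of the suprema of $\phi-D_s$ and $N_s-\Psi$ either ends below $C\sqrt\delta\,t$ or increases by at most, respectively,
$$\tilde O\big(\delta^{-C}(1+T^{3/2}t^{-1/2})\big),\qquad\tilde O\big(\delta^{-C}(t^{1/2}+T^{3/2}t^{-1/2})\big).$$
Take $T=\lfloor t^{1/4}\rfloor$ in the first case and $T=\lfloor t^{3/4}\rfloor$ in the second, and start at a level in $[\delta t,2\delta t]$. After at most $t/T$ steps both suprema are at most $C\sqrt\delta\,t+\tilde O(\delta^{-C}t^{7/8})$. Choose $c$ small enough. $\square$

## 4.4 Reduction of the error below the contribution of one level

Fix $0<\gamma\le\min\{1/8,c_0/2\}$, and put
$$\omega(J)=|J|^2\big(t^{-\gamma}+\min\{1,|J|^2/t\}\big),$$
$$\tilde N_s=N_s-\tfrac12|\cdot|^2-vs,\qquad\tilde A_s=A_s-\tfrac12|\cdot|^2-vs,\qquad\tilde D_s=D_s+\tfrac12|\cdot|^2-vs.$$
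We say that $\mathcal Q(s,\Lambda)$ holds if there is a number $a$ such that
$$\tilde N_s\le a+\tilde O(\Lambda+\omega),\qquad\tilde D_s\ge a-\tilde O(\Lambda+\omega)\qquad\text{on }\mathbb R^2.$$

We have $\nabla^2\psi(0)=-\mathrm{Id}/\psi(0)$. By the choice of $B$, for $s\ge t-Ct^{1-\gamma}$,
$$\phi(s,\theta)=2v\sqrt{st}-\tfrac12|\theta|^2+O(\omega(\theta)),\qquad\Psi(s,J)=2v\sqrt{st}+\tfrac12|J|^2+O(\omega(J)).\tag{3}$$
So Lemma 4 gives $\mathcal Q(s,t^{1-2\gamma})$ for these $s$.

**Lemma 5** *Let $1\le\Lambda\le t^{1-2\gamma}$, $T=\lceil\Lambda t^\gamma\rceil$ and $\delta=t^{-\gamma/22}$. Let $s_0\ge t/2$ and $s^*=s_0+T\le t$, and assume $\mathcal Q(s_0,\Lambda)$. Put*
$$I=\lceil t^{\gamma/2}\rceil,\qquad S=\lfloor T/(4I)\rfloor,\qquad s_i=s_0+2iS,\qquad F=\frac1I\sum_{i=1}^IG_{s^*-s_i}A_{s_i}.$$
*Then*
$$N_{s^*}\le F+\tilde O(\delta\Lambda+\omega),\tag{4}$$
*and $\mathcal Q(s^*,\max\{1,\delta\Lambda\})$ holds.*

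**Proof.** *Step 1. The assumption extends to higher levels.* We have $\omega(J+y)\le C\omega(J)+C\omega(y)$, and $\omega(y)\lesssim\Lambda$ for $|y|\lesssim\sqrt T$. Also $|a|\lesssim t$.

Iterate Lemma 3(c) with $H=\mathrm{Id}$ in steps of about $t^{1/4}$ levels. For $s_0\le s\le s'\le s^*$ and $|\theta|\le B/8$ this gives
$$\tilde D_{s'}(\theta)\ge G_{T'}\tilde D_s(\theta)-\tilde O(1+Tt^{-1/4}),\qquad T'=s'-s-\tilde O(1+Tt^{-1/4}).\tag{5}$$
The normal random walk arising here leaves the disc of radius $B/4$ with negligible probability. If $s'-s<4b$, use $D_{s'}\ge D_s$ instead.

By (5) and Lemma 3(a), $\mathcal Q(s,\Lambda)$ holds with the same $a$ at all these levels. For $|\theta|>B/8$ the lower bound is trivial, because then $\omega\ge ct$. In the same way, Lemma 3(e) gives
$$|\tilde A_s-a|\lesssim\Lambda+\omega\qquad(s_0+4b\le s\le s^*).\tag{6}$$

*Step 2. The free maximizer is close to the field.* Fix $|J|\le\sqrt T$ and a square $\Omega$ of level $s^*$. Let $j=J+j^\Omega$, and let $u$ be a maximizer for $N_\Omega(j)$. For a subsquare $P$ of level $k\ge s_0+2b$ put
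$$j_P=\langle j\rangle_P,\qquad w_P=\langle\nabla u-j\rangle_P,\qquad E_P=a+vk+\tfrac12|j_P|^2.$$
We claim that, outside an event of negligible probability, $|j_P|\lesssim\sqrt T$ and
$$\langle j\cdot\nabla u\rangle_P\le E_P-b^{-C}|w_P|^2+\tilde O(\Lambda),\tag{7}$$
$$j_P\cdot\theta+D_P(\theta)\ge E_P-\tilde O(\Lambda+|\theta-j_P|^2)\qquad(|\theta|\le B-1).\tag{8}$$

The bound on $j_P$ follows from Lemma 1(b). Inequality (8) follows from Lemma 2(a) and Step 1.

For (7), apply Lemma 2(b) with $U=P$ and $S=0$. The average of the $J_Q$ is $j_P$ up to a negligible error. Each $J_Q-j_P$ has variance $O(b)$, so by Lemma 1(b) we may take it to be $\tilde O(1)$. Hence, for all $|\theta|\le t$,
$$\langle j\cdot\nabla u\rangle_P\le\operatorname{avg}_QN_Q(j+\theta)-\theta\cdot\langle\nabla u\rangle_P\le E_P-\theta\cdot w_P+\tilde O(\Lambda+|\theta|^2).$$
Taking $\theta=b^{-C}w_P$ with $C$ large proves (7).

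Let $w_k$ be the step function which equals $w_P$ on the squares $P$ of level $k$. We have $\mathbf E|j_P|^2=|J|^2+2v(s^*-k)+O(b)$. By (1) and Step 1, $N_{s^*}(J)\ge a+vs^*+|J|^2/2-\tilde O(\Lambda)$. Averaging (7) therefore gives $\mathbf E\langle|w_k|^2\rangle_\Omega\lesssim\Lambda$.

The functions $w_k$ are conditional expectations of $\nabla u-j$ on nested partitions, so their increments are orthogonal. The intervals $[s_i-b,\,s_i+S+2b]$ are disjoint. Consequently
$$\frac1I\sum_{i=1}^I\mathbf E\big\langle|w_{s_i-b}-w_{s_i+S+2b}|^2\big\rangle_\Omega\lesssim\frac\Lambda I.\tag{9}$$

*Step 3. Change of the boundary values.* Fix $s=s_i$. Let $U$ be a subsquare of level $s+S+2b$, and let $Q\subset U$ have level $s$ and side $\ell$. Call $U$ *good* if $|w_U|^2\le\Lambda/\delta$. Put $\theta=w_U$ if $U$ is good, and $\theta=0$ otherwise.

Let $g$ be the potential of $\theta+j*\rho_s$ with $\langle u-g\rangle_Q=0$, and put $e_Q^2=\ell^{-2}\langle(u-g)^2\rangle_Q$. By Lemma 1(c) we may assume $|\nabla g|\lesssim\sqrt T$ on $Q$. In particular $|\nabla g|\le B/2$.

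If $U$ is good, then
$$e_Q^2\le C\langle|w_{s-b}-w_U|^2\rangle_Q+\mathrm{negl}.\tag{10}$$
To see this, use cosine series to write $u-g=-\operatorname{div}V$, where $V$ has zero normal trace and $\|V\|_2+\ell\|\nabla V\|_2\le C\ell\|u-g\|_2$. Then $\int(u-g)^2=\int V\cdot\nabla(u-g)$. Replace $V$ by its means on squares $P'$ of level $s-b$. This costs at most $CB2^{-b}$ in the bound for $e_Q$. Finally, $\langle j-j*\rho_s\rangle_{P'}$ has variance $O(4^{-b})$, because $k_0*\rho_s=k_0$ outside the support of $\rho_s$.

If $U$ is good and $e_Q\le\delta^5B$, choose a smooth function $0\le\chi\le1-\delta$ which vanishes on $\partial Q$ and equals $1-\delta$ at distance at least $\delta\ell$ from $\partial Q$. We require $|\nabla^r\chi|\le C(\delta\ell)^{-r}$ for $r=1,2$. In all other cases put $\chi=0$. Define
$$\Theta=\nabla g+\frac{(u-g)\nabla\chi}{1-\chi}.$$
The function $u-g$ is $2B$-Lipschitz, so $\|u-g\|_\infty\le C\ell\sqrt{Be_Q}$. Hence $|\Theta|\le B/2+C\sqrt\delta B\le B-1$.

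On each square $P\subset Q$ of level $s-3b$, let $\varphi$ be a maximizer for $D_P(\Theta)$. Put $u'=g+\chi(u-g)+(1-\chi)\varphi$. Then $u'=g$ on $\partial Q$, and
$$\nabla u'=\chi\nabla u+(1-\chi)(\Theta+\nabla\varphi)-\varphi\nabla\chi.$$
The last term is bounded by $CB2^{-3b}/\delta$, and the rest is a convex combination of vectors of length at most $B$. Multiplying $u'-g$ by a factor negligibly smaller than one therefore makes $u'$ a $B$-Lipschitz function.

On each $P$, both $\chi$ and $\Theta$ are constant up to negligible errors. Also $j*\rho_s-j_P=\tilde O(1)$ there, by Lemma 1. From (7) and (8) we obtain, up to negligible terms,
$$\langle j\cdot\nabla u\rangle_Q-\langle j\cdot\nabla u'\rangle_Q\le\tilde O\Big(\big\langle(1-\chi)(\Lambda+|\theta|^2+|\Theta-\nabla g|^2)\big\rangle_Q\Big).$$
We bound the right-hand side in the three cases.

- If $\chi\ne0$, it is $\tilde O(\delta\Lambda+\delta|w_U|^2+\delta^{-4}e_Q^2)$.
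- If $U$ is good and $e_Q>\delta^5B$, it is $\tilde O(B^2)$, and $B^2\le\delta^{-10}e_Q^2$.
- If $U$ is not good, it is $\tilde O(\Lambda)$, and $\Lambda\le\delta|w_U|^2$.

Moreover, $\langle(j+\theta)\cdot\nabla u'\rangle_Q\le A_Q(j+\theta)$ and $\langle\nabla u'\rangle_Q=\theta+j_Q+\mathrm{negl}$. Together with (10), this yields in every case
$$\begin{aligned}\langle j\cdot\nabla u\rangle_Q\le{}&A_Q(j+\theta)-\theta\cdot j_Q-|\theta|^2\\&+\tilde O\big(\delta\Lambda+\delta|w_U|^2+\delta^{-10}\langle|w_{s-b}-w_U|^2\rangle_Q\big)+\mathrm{negl}.\end{aligned}\tag{11}$$

*Step 4. Smoothing by the intermediate levels.* Average (11) over $Q\subset U$. The vector $\theta$ is random, but Lemma 2(b) is uniform in $\theta$. So the first three terms on the right may be replaced by
$$\begin{aligned}&G_SA_s(J_Q+\theta)-\theta\cdot J_Q-|\theta|^2\\&\qquad=G_SA_s(J_Q)+\big[G_S\tilde A_s(J_Q+\theta)-G_S\tilde A_s(J_Q)\big]-\tfrac12|\theta|^2 .\end{aligned}$$
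Differentiating the normal density and using (6) gives $|\nabla G_S\tilde A_s|\lesssim\Lambda/\sqrt S$ at points of size $\tilde O(\sqrt T)$. Hence the bracket minus $|\theta|^2/2$ is at most $\tilde O(\Lambda^2/S)$.

By Lemma 1(b), $\mathbf EG_SA_s(J_Q)=G_{s^*-s}A_s(J)+\mathrm{negl}$. Now average over $U$ and $i$, take expectations, and use (9). The result is
$$N_{s^*}(J)\le F(J)+\tilde O\big(\delta\Lambda+\delta^{-10}\Lambda/I+\Lambda^2/S\big)=F(J)+\tilde O(\delta\Lambda)\qquad(|J|\le\sqrt T).\tag{12}$$

*Step 5. The new quadratic approximation.* Let $T/4\le T'\le T$. The function $G_{T'}\tilde A_{s_i}$ is even. By (6), its second derivatives on $|J|\le\sqrt T$ are $\tilde O(\Lambda/T)=\tilde O(t^{-\gamma})$. Since $s^*-s_i\ge T/2$, we get on this disc
$$F(J)=a'+vs^*+\tfrac12|J|^2+\tilde O(t^{-\gamma}|J|^2),\qquad a'=a+\tilde O(\Lambda).$$
With (12), this is the required upper bound for $\tilde N_{s^*}$.

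Lemma 3(d) and (5) give
$$\tilde D_{s^*}\ge G_{T'}\tilde A_{s_i}-\tilde O(1+Tt^{-1/4})$$
on the same disc, for some $T'=s^*-s_i-\tilde O(1+Tt^{-1/4})$. By the heat equation and the bound on the second derivatives, we may replace $T'$ by $s^*-s_i$ without changing the order of the error. Since $Tt^{-1/4}\le C\delta\Lambda$, averaging over $i$ gives the required lower bound.

For $|J|>\sqrt T$ we have $\Lambda\le\omega(J)$. There all assertions follow from Step 1. $\square$

**Proposition 1** *Let $t-\sqrt t\le s^*\le t$. There are levels $s_1,\dots,s_I$ in $(s^*+\mathbb Z)\cap[s^*-2t^\gamma,s^*]$ such that, for all $J$,*
$$N_{s^*}(J)-\frac1I\sum_{i=1}^IG_{s^*-s_i}A_{s_i}(J)\le Ct^{-c}(1+|J|^2)+C|J|^4/t.$$

**Proof.** Start with $\Lambda=t^{1-2\gamma}$. After a number of applications of Lemma 5 which depends only on $\gamma$, we reach $\Lambda=1$. Apply the lemma once more. These steps use $O(t^{1-\gamma})$ levels, so we can choose the first level such that the last one is $s^*$.

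For $|J|^2\le t^{1-\gamma}$ the claim follows from (4). For $t^{1-\gamma}<|J|^2\le B^2/25$, Lemma 4, Lemma 3(e) and (3) bound the left-hand side by $C(t^{1-2\gamma}+\omega(J))\le C\omega(J)$. For larger $J$ it is at most $CB(B+|J|)\le C|J|^4/t$. $\square$

## 4.5 Proofs of the theorems

**Proof of Theorem 1.** Put $t=\frac14\log_2(n/M_n^2)$. Then $t\asymp\log n$, every negative power of $n$ is negligible, and
$$h_n^2=\frac B{M_n\sqrt n},\qquad V_n\asymp\frac1{nh_n^2},\qquad L^2h_n^{2p}\asymp\tau_n^2\,t\,V_n.\tag{13}$$

*Step 1. Rescaling.* Divide the unit square into equal squares $C_\nu$ of side $\asymp2^bh_n$. Let $q_\nu,\sigma_\nu$ be the values of $q,\sigma$ at the center $x_\nu$. On $C_\nu$ the functions $q,\sigma$ differ from these values by $O(n^{-c})$. Let $\|\cdot\|$ be the $L_2$ norm with the piecewise constant weight $q_\nu$.

Stretch $C_\nu$ by the factor $\sqrt{nq_\nu}$ to a square $\Omega$, whose level may exceed $t$. Put $h=\sqrt{nq_\nu}\,h_n(x_\nu)\asymp2^t\sqrt B$. To a function $f$ on $C_\nu$ associate $u=h^2f/\sigma_\nu$ in the stretched coordinates. Then $f$ is $M_n$-Lipschitz if and only if $u$ is $B$-Lipschitz. The function $\bar m$ associated with $m$ satisfies
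$$|\bar m(x)-\bar m(y)|\le C\tau_nBh\,(|x-y|/h)^p.\tag{14}$$

Let $g'$ solve
$$-\Delta g'+h^{-2}g'=h^{-2}\bar m+\sum_{X_i\in C_\nu}\frac{\sigma(X_i)}{\sigma_\nu}\varepsilon_i\delta_{X_i}$$
in $\Omega$ with Neumann boundary conditions, where the point masses sit at the stretched sample points. The Green function is the sum of $K_0(|x-y'|/h)/(2\pi)$ over $y$ and its mirror images $y'$. Let $\tilde f$ be the function on the unit square which corresponds to $g'$ in each $C_\nu$. Then $\mathbf E\|\tilde f-m\|^2\le C(V_n+L^2h_n^{2p})$.

Couple the stretched sample with a Poisson process of intensity one, so that the expected number of unmatched points in $\Omega$ is $O(n^{-c}|\Omega|)$. Define $g$ like $g'$, using the Poisson points and the weights $\varepsilon_i$. Then
$$\langle|\nabla g-\nabla g'|\rangle_\Omega\quad\text{and}\quad h^{-2}\langle(g-g')^2\rangle_\Omega\quad\text{are negligible.}\tag{15}$$
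Indeed, the Green function has squared $L_2$ norm $O(h^2)$. Its gradient has bounded $L_1$ norm within distance one of the pole, and squared $L_2$ norm $O(t)$ beyond that distance.

*Step 2. The least squares criterion.* Test the equation for $g'$ with $u$ and complete the square. For every Lipschitz function $f$ this gives
$$\frac1n\sum_i|f(X_i)-Y_i|^2=\text{const}+\|f-\tilde f\|^2-\sum_\nu\lambda_\nu\langle\nabla g'\cdot\nabla u\rangle_\Omega+\Delta(f).$$
Here the constant does not depend on $f$, the weights $\lambda_\nu=2q_\nu|C_\nu|\sigma_\nu^2/h^2$ have sum $\asymp V_n$, and
$$\Delta(f)=\frac1n\sum_i|f(X_i)-m(X_i)|^2-\|f-m\|^2.$$

Let $W$ be the quadratic Wasserstein distance between $\mathbf P_X$ and the empirical distribution of the design. For a positive Hoelder continuous density on the square, $\mathbf EW^2=O(\log n/n)$ (Ambrosio, Goldman and Trevisan (2022)). If $f$ is $M_n$-Lipschitz, the empirical norm and the $L_2(\mathbf P_X)$ norm of $f-m$ differ by at most $e=M_nW+LW^p$. By (13) and (A4), $\mathbf Ee^2\le n^{-c}V_n$. Also,
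$$|\Delta(f)|\le Cn^{-c'}\|f-m\|^2+Cn^{c'}e^2$$
for all sufficiently small $c'>0$.

Compare $m_n$ with any admissible random function $f'$, with associated functions $u'$. Using (15), we get
$$\mathbf E\|m_n-\tilde f\|^2\le3\,\mathbf E\|f'-\tilde f\|^2+2\sum_\nu\lambda_\nu\mathbf E\big[N_\Omega(\nabla g)-\langle\nabla g\cdot\nabla u'\rangle_\Omega\big]+\mathrm{negl}\cdot V_n.\tag{16}$$
So far we have used only that $\tau_n$ is bounded.

*Step 3. The upper bound for $N_\Omega$.* Tile $\Omega$ by squares $P$ of a level $s^*\in[t-10b-1,\,t-10b]$. All but a negligible fraction of them have distance at least $3h$ from $\partial\Omega$. Near such a square,
$$\nabla g=J_P+j^P+\text{remainder},\qquad\mathbf E|J_P|^4\le C(\tau_nB)^4+\tilde O(1).$$
Here $J_P$ is the contribution at $x_P$ of $\bar m$ and of the points outside $P^*$.

The remainder has three parts.

- The contribution of $\bar m$ is bounded by $C\tau_nB$. By (14), it changes by at most $C\tau_nB(|x-y|/h)^{1/2}$ between $x$ and $y$, so its oscillation is negligible.
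- The oscillation caused by the points outside $P^*$ is negligible by Lemma 1(a).
- For the points in $P^*$, the gradient of the Green function differs from $k_0$ by $O(1/h)$. This part has pointwise variance $O(2^{-18b})$.

Thus the remainder is negligible in the mean. After convolution with $\rho_s$, it is also negligible in the supremum norm on each square of level $s\le s^*$. For the third part this uses $\|\rho_s\|_\infty\le C2^{4b-2s}$. Since $J_P$ is independent of $j^P$,
$$\mathbf EN_\Omega(\nabla g)\le\operatorname{avg}_P\mathbf EN_{s^*}(J_P)+\mathrm{negl}.\tag{17}$$

*Step 4. A competitor.* Extend $m$ by reflection and mollify it on the scale $h_n$. The result $m_0$ satisfies
$$\|m_0\|_\infty\le\|m\|_\infty,\qquad|m_0-m|\le CLh_n^p,\qquad|\nabla m_0|\le C\tau_nM_n.$$
Let $\bar m_0$ be associated with $m_0$. Let $\chi$ be a smooth cut-off on $\Omega$ which is zero within distance $h$ of the boundary and one beyond distance $2h$. For each level $s=s_i$ of Proposition 1 put
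$$g_i=\bar m_0+\chi\,(g*\rho_s-\bar m_0).$$
The deterministic part of $\nabla g_i$ is at most $C\tau_nB$. By Lemma 1(c), the random part is $\tilde O(t^\gamma)$ on all of $\Omega$, outside an event of negligible probability. If $\tau_0$ is small, it follows that $|\nabla g_i|\le B/2$.

In that case, define $u_i$ by adding to $g_i$ the maximizers for $D_Q(\nabla g_i)$ in the squares $Q$ of level $s$ on which $\chi=1$. On the exceptional event put $u_i=\bar m_0$. By Step 3 and Lemma 1,
$$\mathbf E\langle\nabla g\cdot\nabla u_i\rangle_\Omega=\operatorname{avg}_P\mathbf EG_{s^*-s_i}A_{s_i}(J_P)+\mathrm{negl}.\tag{18}$$
Moreover, $h^{-2}\langle(u_i-g)^2\rangle_\Omega$ is negligible. Indeed, the added functions and the smoothing error are at most $t^C2^s$ in root mean square, while $2^s/h$ and the area fraction of the boundary layer are negligible.

Let $u'$ be the average of the $u_i$. The corresponding functions on the squares $C_\nu$ equal $m_0$ on the boundaries, so they form an $M_n$-Lipschitz function $f'$ on $[0,1]^2$. We have $\|f'-m_0\|_\infty\le CM_n2^bh_n\le n^{-c}$, so $f'$ is admissible by (A4).

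Insert (15), (17), (18) and Proposition 1 into (16). This yields
$$\mathbf E\|m_n-\tilde f\|^2\le CV_n\big(t^{-c}(1+\tau_n^2t)+\tau_n^4t\big).\tag{19}$$

*Step 5. The kernel estimate.* Put
$$\ell_n(x)=r_n(x)+\frac1{nq(x)}\sum_iW_x(X_i-x)\sigma(X_i)\varepsilon_i.$$
Suppose that $x$ has distance at least $bh_n$ from the boundary of its square $C_\nu$. Then both $\tilde f(x)-m(x)$ and $\tilde m_n(x)-m(x)$ differ from $\ell_n(x)$ by terms whose mean square is $\mathrm{negl}\cdot V_n$.

For $\tilde f$, this follows from the exponential decay of $K_0$ and the Hoelder continuity of $q$ and $\sigma$.

For $\tilde m_n$, the denominator $n^{-1}\sum_iW_x(X_i-x)$ has mean $q(x)+\mathrm{negl}$, and its fourth central moment is $O((nh_n^2)^{-2})$. As a sum of nonnegative terms, it falls below half its mean with probability at most $\exp(-cnh_n^2)$. On that event we use that $\tilde m_n(x)$ is a weighted average of the $Y_i$. Furthermore, $n^{-1}\sum_iW_x(X_i-x)(m(X_i)-m(x))$ has variance $O(L^2h_n^{2p}/(nh_n^2))$.

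The remaining points $x$ form a set of negligible area, on which all these mean squares are $O(tV_n)$. The theorem now follows from (13) and (19). $\square$

**Proof of Corollary 1.** By (13), $\tau_n\to0$. By Theorem 1 and Step 5 of its proof, $m_n-m$ equals $\ell_n$ up to a term with integrated mean square $o(V_n)$. Since $\int W_x^2=1/(4\pi h_n(x)^2)$, the integrated variance of $\ell_n$ is $V_n(1+o(1))$. This gives the first assertion. For the second, apply Lyapunov's theorem to $\ell_n(x)$ at interior points, using $\int K_0(|z|)^3dz<\infty$. $\square$

**Proof of Theorem 2.** We first show that
$$R_n\ge c\big(h_n^{2p}+1/(nh_n^2)\big).\tag{20}$$
For $L'\le L$, consider $m(x)=\frac12L'h_n^p\cos(x^{(1)}/h_n)$, where $x^{(1)}$ is the first coordinate. This function belongs to $\mathcal H(p,L')$. The Fourier transform of $W_x$ is $(1+h_n(x)^2|\cdot|^2)^{-1}$, so $\int r_n^2\,d\mathbf P_X\ge cL'^2h_n^{2p}$.

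Take $L'=\min\{L,\tau_1M_nh_n^{1-p}\}$ with a small constant $\tau_1$. Theorem 1 and Step 5 of its proof give $R_n\ge c(V_n+L'^2h_n^{2p})$. This proves (20) when $\tau_n$ is below any fixed constant. If $\tau_n$ exceeds a sufficiently large constant, take $L'=L$ instead. Then every $M_n$-Lipschitz function has $L_2$ distance at least $cLh_n^p$ from $m$, and (20) follows again.

If $\tau_n\le\tau_0$, Theorem 1 gives the reverse of (20) with another constant. The reverse inequality also holds for $p=1$ and $M_n=L$. To see this, take $f'=m$ in (16) and use $\mathbf E\langle|\nabla g|\rangle_\Omega\le CB$. The result is $R_n\le CtV_n\asymp h_n^2$.

By (20), the rate in (a) requires $h_n^2\asymp n^{-1/(p+1)}$, which is the stated condition on $M_n$. Under this condition $\tau_n\asymp(\log n)^{-1/2}$, so the rate is attained.

In (b), we have $h_n^2\asymp\sqrt{\log n}\;n^{-1/(p+1)}$. If $p<1$, then $\tau_n\to0$, and if $p=1$, then $M_n=L$. In both cases (20) is sharp. $\square$

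**Proof of Theorem 3.** Condition on the first part of the sample. Let $e_M$ be the $L_2$ error of the candidate $m_{n,M}$. Let $\hat e_M$ be the mean of $|m_{n,M}(X)-Y|^2-|m(X)-Y|^2$ over the second part. Then $\hat e_M$ has mean $e_M$ and variance at most $C\beta_n^2e_M/n$.

For the selected value $\hat M$,
$$e_{\hat M}\le2\min_M\hat e_M+\sum_M(e_M-2\hat e_M)_+,\qquad(e_M-2\hat e_M)_+\le\frac{(e_M-\hat e_M)^2}{e_M}.$$
Terms with $e_M=0$ vanish. Hence
$$\mathbf Ee_{\hat M}\le2\min_M\mathbf Ee_M+C(\log n)^3/n.$$
One of the candidates satisfies the condition of Theorem 2(a), which gives the assertion. $\square$

# 5 Conclusion

For regular designs in the plane and Hoelder continuous regression functions, we have identified the Lipschitz least squares estimate asymptotically as a kernel estimate, provided the Lipschitz bound dominates the smoothed slope. The bound acts through the bandwidth, whose square is proportional to $\sqrt{\log n}/(M_n\sqrt n)$. This explains the logarithmic loss of the classical choice of $M_n$. It also shows that a larger bound, or sample splitting, removes the loss without any change in the algorithm.

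The argument uses that all scales contribute equally to the field of the errors, which is special to dimension two. It does not cover irregular designs or equivalence at a fixed point.
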